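# Sharp Convergence Rates of the Sequential Penalty Method for the Utility–CVaR Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the running penalty $\mu E\int_0^T X_t^-dt$ replaces the prohibition of negative wealth in the efficient frontier problem of utility and conditional VaR. The market is Black–Scholes with positive excess return, and the amount held in the stock is restricted to an interval that allows long positions. We show that no finite $\mu$ gives the constrained value. If marginal utility is infinite at zero, the penalized values converge to the constrained value exactly when the interval is bounded. For power utility and a bounded interval the error is $\exp(-(C+o(1))\ln^2\mu)$ with an explicit $C$. If the utility is concave on the whole line, has negative curvature at zero and satisfies growth conditions, the rate changes at a critical weight of the CVaR. For positive weights below it the error is again of log-squared type. For weight zero and for weights above it the error has exact order $\mu^{-2}$. In this case, unless the position limit is tight, we find the constant and show that nearly optimal penalized strategies end in debt with probability tending to half the ruin probability of the constrained optimum.

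**Key words.** utility maximization, CVaR, state constraint, sequential penalty function, exact penalty, rate of convergence.

**AMS subject classifications.** 93E20, 91G10, 90C46

## 1 Introduction

There are two common ways to keep wealth nonnegative in continuous-time portfolio selection. One builds the constraint into the dual problem, see Cox and Huang (1989), He and Pagès (1993), and Cuoco (1997). The other drops the constraint and charges for its violation. This gives an HJB equation on the whole line, to which standard numerical schemes apply.

Zheng (2009) proposes the second way for computing the efficient frontier of expected utility and the CVaR of the utility loss. He charges $\mu E\int_0^T X_t^-dt$ and lets $\mu\to\infty$. He shows that the penalized values are monotone and that the violation vanishes along optimal controls. He obtains convergence to the constrained value if some penalized problem has a feasible optimal control, that is, if there is a Lagrange multiplier in the sense of Øksendal (1998). It is natural to ask whether such a multiplier ever exists, whether the method converges without one, and how fast.

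Later work on this frontier does not use the penalty: Bian, Miao, and Zheng (2011) construct classical solutions under cone constraints by duality. Penalization of deterministic state constraints is studied in Capuzzo-Dolcetta and Lions (1990) and, recently, in Kim, Jang, and Kim (2026). In stochastic control, Bensoussan, Touzi, and Menaldi (2005) penalize portfolio constraints, and Witte and Reisinger (2012) obtain first order errors for penalized discrete HJB equations. Bokanowski, Picarelli, and Zidani (2016) use an integral penalty for a state constraint in a level set formulation, where the weight of the penalty plays no role. We know of no earlier sharp rate for a penalized state constraint when the control acts on the diffusion coefficient.

In this paper we answer the three questions in Zheng's market, taking the amount in the stock as the control. Let $V$ and $V_\mu$ be the constrained and penalized values, $\theta>0$ the Sharpe ratio, and $\lambda$ the weight of the CVaR. We prove that $V_\mu>V$ for every $\mu$, so there is never a multiplier. Under the condition $g'(0+)=\infty$ that Zheng imposes on the utility $g$, we have $V_\mu\to V$ if and only if positions are bounded. The rates are as follows, where (P) and (S) are the conditions of Section 2 and $\lambda_c$ is the critical weight of Section 5.

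| Utility near zero | Further condition | $V_\mu-V$ |
|---|---|---|
| like $w^\gamma$, condition (P) | bounded positions | $\exp\big(-(1+o(1))(\frac{1-\gamma}{3-\gamma})^2\frac{\ln^2\mu}{2\theta^2T}\big)$ |
| smooth, condition (S) | $\lambda=0$ or $\lambda>\lambda_c$ | of exact order $\mu^{-2}$ |
| smooth, condition (S) | $0<\lambda<\lambda_c$ | $\exp\big(-(1+o(1))\frac{2\ln^2\mu}{\theta^2T}\big)$ |

In the second row, if the position limit is at least $\theta g'(0)/|g''(0)|$, we also find the constant and a Laplace limit law for the terminal wealth near zero. We do not determine the constant for tighter limits, or the rate at $\lambda=\lambda_c>0$.

The lower bounds come from bets placed by an investor who is almost ruined. For smooth utilities the upper bounds come from pushing the dual process down. This is the idea of He and Pagès (1993), except that the penalty limits the speed to $\mu$. Near maturity this leads to the bounded velocity follower of Beneš, Shepp, and Witsenhausen (1980).

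Section 2 sets up the model and gives a motivating example. Section 3 studies the constrained problem and its dual. Section 4 settles exactness and convergence and treats power utility. Section 5 treats smooth utilities. Section 6 collects the facts we need about the follower process.

## 2 Model

The market has a bank account with price 1 and a stock with $dS_t=S_t(\alpha\,dt+\sigma\,dW_t)$, where $\alpha,\sigma>0$. The filtration is the augmented filtration of the Brownian motion $W$. Put $\theta=\alpha/\sigma$. If $u_t/\sigma$ is the amount held in the stock, the wealth satisfies

$$dX_t=u_t(\theta\,dt+dW_t),\qquad X_0=x>0. \tag{1}$$

A control $u$ is admissible if it is progressively measurable, $E\int_0^Tu_t^2dt<\infty$, and $u_t\in K$. Here $K$ is a closed interval with $0\in K$ and $\ell:=\sup K\in(0,\infty]$. We use amounts because a control given as a proportion keeps wealth positive, so that the penalty vanishes identically. Amounts also appear in the diffusion term of the penalized HJB equation in Zheng (2009).

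The penalized problem needs a utility defined on the whole line. Below, $c,C,N$ are positive constants that do not depend on $\mu$ and may change from line to line. We always assume:

**(G)** $g:\mathbb R\to\mathbb R$ is continuous and nondecreasing, and $g(0)=0$. On $(0,\infty)$ it is strictly concave and $C^1$, with $g'>0$ and $g'(\infty)=0$. For $y>0$ the maximizer $I(y)$ of $g(w)-wy$ over $w\ge0$ satisfies $I(y)\le C(1+y^{-N})$.

Define two conjugate functions,
$$\tilde g(y)=\sup_{w\ge0}[g(w)-wy],\qquad \bar g(y)=\sup_{w\in\mathbb R}[g(w)-wy].$$
For the rates we add one of the following conditions.

**(P)** For some $\gamma\in(0,1)$ we have $cw^\gamma\le g(w)\le Cw^\gamma$ on $[0,1]$, and $g(w)\ge-C|w|$ for $w<0$.

**(S)** $g$ is concave on $\mathbb R$ and $C^2$ near $0$, with $g''(0)<0$. Moreover $g(w)\ge-Ce^{C|w|}$, and $\bar g(y)\le C(1+y^N)$ for $y\ge g'(0)$.

The function $(w^+)^\gamma/\gamma$ satisfies (P), and $1-e^{-w}$ satisfies (S). Under (S) we have $\bar g=\tilde g$ on $(0,g'(0)]$ and $\tilde g=I=0$ on $[g'(0),\infty)$.

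Fix $\lambda\ge0$ and $\beta\in(0,1)$, and put $\delta=(1-\beta)^{-1}$ and $\rho=1+\lambda\delta$. Up to an additive constant, the frontier objective is $J(\xi)=E[g(\xi)]-\lambda\,\mathrm{CVaR}_\beta(-g(\xi))$. The two standard formulas for CVaR (Rockafellar and Uryasev (2002), Föllmer and Schied (2004)) give

$$J(\xi)=\max_{q\in\mathbb R}E[g(\xi)+\lambda q-\lambda\delta(q-g(\xi))^+]=\min_{D\in\mathcal D}E[Dg(\xi)], \tag{2}$$

where $\mathcal D=\{D:1\le D\le\rho,\ E[D]=1+\lambda\}$. Every $(1-\beta)$-quantile of $g(\xi)$ attains the maximum. We set $J(\xi)=-\infty$ if $E[g(\xi)]=-\infty$. The constrained and penalized values are

$$V=\sup_{u:\,X\ge0}J(X_T),\qquad V_\mu=\sup_u\Big(J(X_T)-\mu E\int_0^TX_t^-dt\Big).$$

Thus $V_\mu$ is the output of Zheng's scheme after its scalar maximization. Clearly $V_\mu\ge V$, and $V_\mu$ is nonincreasing in $\mu$.

As an example take $g(w)=1-e^{-w}$, $\lambda=0$, $K=\mathbb R$, and $x=\theta\sqrt{T/(2\pi)}$. The constrained optimal terminal wealth is $\theta(W_T+\theta T)^+$, which is zero with positive probability. An investor who is almost ruined can hold a small fixed position during the last $h$ units of time. The gain is of order $h$ and the penalty is of order $\mu h^{3/2}$. This suggests that the error is of order $\mu^{-2}$ and arises in a final period of that length. Theorem 3 proves it.

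## 3 Dual Analysis of the Constrained Problem

Let $\mathcal Y$ be the set of processes
$$Y_t=z\exp\Big(-\int_0^t\nu_s\,dW_s-\frac12\int_0^t\nu_s^2\,ds\Big),$$
where $z\ge0$ and $\nu$ is progressively measurable with values in $[0,\theta]$. If $\ell=\infty$ we require $\nu\equiv\theta$ and read $\infty\cdot0$ as $0$. For $z>0$ and $l>0$ the exponential martingale inequality gives

$$P\Big(\sup_{t\le s\le t+h}|\ln(Y_s/Y_t)|\ge l+\tfrac12\theta^2h\ \Big|\ \mathcal F_t\Big)\le2e^{-l^2/(2\theta^2h)}. \tag{3}$$

In particular, all conditional moments of $\sup_{s\ge t}(Y_s/Y_t)^{\pm1}$ are bounded by constants. Define
$$\Lambda(Y)=xz+\ell\,E\int_0^T(\theta-\nu_t)Y_t\,dt,\qquad F(Y,D)=\Lambda(Y)+E[D\tilde g(Y_T/D)].$$
This combines the dual functionals of Cuoco (1997) and Schied and Wu (2005). We prove the duality because we need the bounds on $\nu$ and on the optimal control.

**Lemma 1** *$F$ attains its minimum over $\mathcal Y\times\mathcal D$ at a pair $(Y,D^*)$ with $z>0$, and the minimum equals $V$. The constrained problem has an optimal control $u^*$, the optimal terminal wealth $X_T^*$ is unique, and*
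$$X_T^*=I(Y_T/D^*),\quad J(X_T^*)=E[D^*g(X_T^*)],\quad 0\le u^*\le\ell,\quad \nu=\theta\ \text{ on }\{u^*<\ell\}.$$

**Proof.** Write $Y=z-\int Z\,dW$. The condition on $\nu$ becomes $0\le Z\le\theta Y$, or $Z=\theta Y$ if $\ell=\infty$. Hence $\mathcal Y$ is a closed convex cone in $L^2$, on which $\Lambda$ is linear and continuous. Since $D\tilde g(y/D)=\sup_{w\ge0}[Dg(w)-wy]\ge0$, the functional $F$ is convex and lower semicontinuous, and $F\ge xz\ge c\|Y_T\|_2$. So a minimizer $(Y,D^*)$ exists. Let $H\in\mathcal Y$ have $z=1$ and $\nu\equiv\theta$. The derivative of $F(zH,D^*)$ in $z$ is $x-E[H_TI(zH_T/D^*)]$, which is negative for small $z$. Therefore the minimizer has $z>0$.

Put $\xi=I(Y_T/D^*)$, which has all moments. The partial derivatives of $D\tilde g(y/D)$ are $-I(y/D)$ and $g(I(y/D))$. We differentiate $F$ along segments, using (G) and (3) for domination, and use that $\mathcal Y$ is a cone. This gives $J(\xi)=E[D^*g(\xi)]$ and

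$$E[Y_T'\xi]\le\Lambda(Y')\quad\text{for all }Y'\in\mathcal Y,\qquad E[Y_T\xi]=\Lambda(Y). \tag{4}$$

Consider the equation

$$dX_t=\theta\min(u_t,\ell)\,dt+u_t\,dW_t \tag{5}$$

with real valued, square integrable $u$. It agrees with (1) for admissible $u$. For $Y'\in\mathcal Y$ with parameters $(z',\nu')$, Itô's formula gives

$$E[Y'_TX_T]=z'X_0+E\int_0^TY'_t\big(\theta\min(u_t,\ell)-\nu'_tu_t\big)dt\le z'(X_0-x)+\Lambda(Y'). \tag{6}$$

Equality holds for $\nu'=\theta1_{\{u\le\ell\}}$. If $z'>0$, equality forces $\nu'=\theta$ on $\{u<\ell\}$.

With terminal condition $X_T=\xi$, equation (5) is a Lipschitz backward SDE. It has a unique square integrable solution $(X,u)$, and $X\ge0$ by comparison (El Karoui, Peng, and Quenez (1997)). The equality case of (6), together with (4), gives $X_0\le x$. Taking $Y'=Y$ then gives $X_0=x$ and $\nu=\theta$ on $\{u<\ell\}$.

If $X'$ solves (5) with $X'_0=x$ and $X'_T\ge0$, then
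$$J(X_T')\le E[D^*g(X_T')]\le E[D^*\tilde g(Y_T/D^*)]+E[Y_TX_T']\le F(Y,D^*).$$
Equality holds throughout for $X'=X$, and it can hold only if $X'_T=\xi$.

It remains to show $0\le u\le\ell$. Take an independent Brownian motion $W'$ on an enlarged space. Let $r=\min(|u|,\ell)/u$, with $r=1$ where $u=0$, and put
$$B=\int r\,dW+\int\sqrt{1-r^2}\,dW',\qquad \bar u_t=E[\min(|u_t|,\ell)\mid\mathcal F_t^B].$$
Then $B$ is a Brownian motion. Testing against stochastic integrals with respect to $B$ shows that $E[\int_0^tu\,dW\mid\mathcal F^B_t]=\int_0^t\bar u\,dB$. Since $\min(u,\ell)\le\min(|u|,\ell)$, we get
$$x+\int_0^t\bar u_s(\theta\,ds+dB_s)\ge E[X_t\mid\mathcal F_t^B]\ge0.$$
By Jensen's inequality in the first formula of (2), the left side at time $T$ has objective value at least $J(\xi)$. Now $\bar u$ is a nonanticipative functional of $B$. Applied to $W$, it gives an admissible $u'$ with values in $[0,\ell]$, $X'\ge0$, and $J(X_T')\ge J(\xi)$. Hence $X'_T=\xi$, and $u=u'$ by uniqueness for (5). □

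From now on $Y$ is the process of Lemma 1, and $p=P(X_T^*=0)$ is the ruin probability. When $\ell<\infty$ the process $Y$ need not be lognormal, but it keeps the following properties.

**Lemma 2**

*(a) For $0<t\le T$ we have $\ln P(Y_t\ge y)\sim-\ln^2y/(2\theta^2t)$ as $y\to\infty$.*

*(b) $P(Y_T=y,\ X_T^*=0)=0$ for every $y>0$.*

*(c) The support of $Y_T$ is an interval.*

**Proof.** We may assume $\ell<\infty$.

(a) The upper bound is (3). For $m\ge2\theta$ let $P_m$ be the measure under which $\tilde W_s=W_s+ms$ is a Brownian motion. Since $X_T^*\ge0$, we have $(m-\theta)E_m\int_0^Tu_s^*ds\le x$. As $\nu=\theta$ unless $u^*=\ell$, it follows that $mE_m\int_0^T(\theta-\nu_s)ds\le2\theta x/\ell$. Now
$$\ln(Y_t/z)=m\theta t-m\int_0^t(\theta-\nu_s)ds-\int_0^t\nu_s\,d\tilde W_s-\frac12\int_0^t\nu_s^2ds.$$
So for some $C$ independent of $m$, the event $\{\ln Y_t\ge m\theta t-C,\ |\tilde W_t|\le C\}$ has $P_m$-probability at least $1/2$. On $\mathcal F_t$ we have $dP/dP_m=e^{m\tilde W_t-m^2t/2}$. Hence $P(\ln Y_t\ge m\theta t-C)\ge\frac12e^{-m^2t/2-Cm}$.

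(b) The process $Z=X^*-Y+y$ has bounded drift. Its volatility $u^*+\nu Y$ lies between $\min(\ell,\theta Y)$ and $\ell+\theta Y$. For small $h=T-t$, on $\{y/2\le Y_t\le2y\}$, we therefore have
$$E[Z_T^2\mid\mathcal F_t]\ge c(Z_t^2+h),\qquad E[Z_T^4\mid\mathcal F_t]\le C(Z_t^2+h)^2.$$
The Cauchy–Schwarz inequality gives $P(Z_T\ne0\mid\mathcal F_t)\ge c^2/C$ there. Letting $t\uparrow T$ shows that $Z_T\ne0$ a.s. on $\{Y_T=y\}$.

(c) Suppose $y_1<y_2$, $P(Y_T\le y_1)>0$ and $P(Y_T\ge y_2)>0$. By path continuity, $P(y_1<Y_t<y_2)>0$ for some $t<T$. Inside $(y_1,y_2)$ the martingale $Y$ is a Brownian motion run on a clock of bounded speed. It therefore stays there until $T$ with positive probability. □

## 4 Exactness and Convergence

Let $q^*\ge0$ be a $(1-\beta)$-quantile of $g(X_T^*)$, and put $U(w)=g(w)+\lambda\delta\min(g(w),q^*)$. Then $U$ is nondecreasing, $g\le U\le\rho g$ on $[0,\infty)$, and $U=\rho g$ on $(-\infty,0]$. By (2),

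$$J(\xi)-V\ge E[U(\xi)-U(X_T^*)]. \tag{7}$$

A *bet of length $h$* is a solution $\Delta$ of (1) on $[0,h]$ with an admissible control and initial value $\Delta_0=0$. Its worth is
$$e_\mu(\Delta)=E\Big[U(\Delta_h)-\mu\int_0^h\Delta_t^-dt\Big].$$
Let $R(h,y)$ be the essential supremum of $E[U(X_T^*)\mid\mathcal F_{T-h}]$ on $\{Y_{T-h}\ge y\}$.

**Lemma 3** *For every bet of length $h<T$ and every $y>0$,*

$$V_\mu-V\ge P(Y_{T-h}\ge y)\,\big(e_\mu(\Delta)-R(h,y)\big). \tag{8}$$

*The function $R$ has the following properties, with constants independent of $h$ and $y$.*

*(a) $R(h,y)\to0$ as $y\to\infty$.*

*(b) Under (P), $R(h,y)\le Cy^{-\gamma/(1-\gamma)}$ for $y\ge1$.*

*(c) Under (S), if $\eta\in(0,1)$ and $l=\ln\frac{y}{\rho g'(0)}-\frac12\theta^2h>0$, then $R(h,y)\le C_\eta e^{-(1-\eta)l^2/(2\theta^2h)}$. The same bound holds with $X_T^*$ in place of $U(X_T^*)$.*

**Proof.** Put $t=T-h$ and $A=\{Y_t\ge y\}$. Use $u^*$, except that on $A$ we switch at time $t$ to the bet, driven by $W_{t+\cdot}-W_t$. On $A$ the wealth at time $t+s$ is $X_t^*+\Delta_s\ge\Delta_s$, and $\Delta$ is independent of $A$. So (8) follows from (7).

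We have $X_T^*\le I(Y_T/\rho)$ and $U(X_T^*)\le\rho g(I(Y_T/\rho))$, and both bounds are at most $C(1+Y_T^{-N})$. On $A$ we have $Y_T\ge yY_T/Y_t$. Splitting according to whether $Y_T/Y_t\ge y^{-1/2}$ and using (3) gives (a).

Under (P), for large $y$ we have $yI(y)\le g(I(y))\le CI(y)^\gamma$. Hence $g(I(y))\le C(y^{-\gamma/(1-\gamma)}+y^{-N})$ for all $y>0$, with $N\ge\gamma/(1-\gamma)$. This gives (b). Under (S), $X_T^*=0$ unless $Y_T<\rho g'(0)$, so Hölder's inequality and (3) give (c). □

The next lemma shows that some bet is worth placing however large the penalty is.

**Lemma 4** *Fix $h\in(0,T)$. For every $\mu>0$ there is a bet of length $h$ with $e_\mu>0$. These bets can be chosen so that $\ln e_\mu\ge-(1+o(1))\ln^2\mu/(2\theta^2h)$ as $\mu\to\infty$.*

**Proof.** Let $Q$ be the measure under which $B_t=W_t+\theta t$ is a Brownian motion, so that $dP/dQ=e^{\theta B_t-\theta^2t/2}$ on $\mathcal F_t$. For $r\ge1$ put
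$$f(w)=\min(\ell,1)\,\mathrm{sgn}(w)\min\big((|w|-r)^+,1\big),\qquad \Delta_t=E^Q[f(B_h)\mid\mathcal F_t].$$
This is a bet, with control $E^Q[f'(B_h)\mid\mathcal F_t]\in[0,\ell]$. Since $f$ is odd and nondecreasing, $\Delta_t<0$ implies $B_t<0$. Let $m=E^Q[\Delta_h^+]=E^Q[\Delta_h^-]$. Then
$$E[\Delta_t^-]\le E^Q[\Delta_t^-]\le m,\qquad E[\Delta_h^+]\ge ce^{\theta r}m.$$
Also $m\ge cr^{-1}Q(B_h>r+1/r)\ge cr^{-1}Q(B_h>r)$, so $P(\Delta_h<0)\le Q(B_h>r)\le Crm$. We have $U(w)\ge g(1)w$ on $[0,1]$ and $U\ge U(-1)$ on $[-1,0]$. Therefore
$$e_\mu(\Delta)\ge m\,(ce^{\theta r}-Cr-\mu h).$$
Take $\theta r=\ln(1+\mu)+C'$ with $C'$ large. Then $e_\mu\ge m$, and $\ln m\sim-r^2/(2h)$. □

**Lemma 5** *Let $K$ be bounded and $\eta\in(0,1)$. There is a constant $C_\eta$ such that*
$$V_\mu-V\le E[(\bar e_\mu-\tilde g(Y_T))^+],\qquad \bar e_\mu:=\sup_{s\ge0}\big[\rho g(C_\eta s^{(1-\eta)/3})-\mu s\big].$$

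**Proof.** Let $X$ be an admissible wealth process and $\tau$ its first zero. On $\{\tau\le T\}$ write $E'$ for the expectation given $\mathcal F_\tau$, and put $s=E'\int_\tau^TX_t^-dt$. As $u$ is bounded, $E'[X_T^-]\le E'[X_t^-]+C\sqrt{T-t}$ for $t\in[\tau,T]$. Average over $t\in[T-h,T]$ if $h\le T-\tau$, and take $t=\tau$ otherwise. This gives $E'[X_T^-]\le s/h+C\sqrt h$ for all $h>0$, so $E'[X_T^-]\le Cs^{1/3}$.

Under the martingale measure $Q$, the variables $X_T^+$ and $X_T^-$ have the same conditional mean. All conditional moments of $X_T$, of the conditional density, and of its inverse are bounded by constants. Two applications of Hölder's inequality thus give $E'[X_T^+]\le C_\eta s^{(1-\eta)/3}$. By Jensen's inequality, $\rho E'[g(X_T^+)]-\mu s\le\bar e_\mu$.

Since $E[Y_TX_{T\wedge\tau}]\le\Lambda(Y)$ by (6), the penalized value of $X$ is at most
$$E\big[D^*g(X_T)1_{\{\tau>T\}}+\bar e_\mu1_{\{\tau\le T\}}\big]\le\Lambda(Y)+E\big[\max(D^*\tilde g(Y_T/D^*),\bar e_\mu)\big].$$
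Subtract $V=F(Y,D^*)$ and use $D^*\tilde g(Y_T/D^*)\ge\tilde g(Y_T)$. □

We can now answer the first two questions.

**Theorem 1** *Assume (G).*

*(a) $V_\mu>V$ for every $\mu>0$. In particular, no optimal control of a penalized problem keeps wealth nonnegative.*

*(b) If $K$ is bounded, then $V_\mu\to V$ as $\mu\to\infty$.*

*(c) If $K$ is unbounded and $g'(0+)=\infty$, then $\inf_\mu V_\mu>V$.*

**Proof.** (a) Use the bet of Lemma 4 in (8), with $y$ so large that $R(h,y)<e_\mu$. The probability in (8) is positive by Lemma 2(a).

(b) The function $g$ is continuous at $0$ and grows at most linearly, so $\bar e_\mu\to0$ in Lemma 5.

(c) Choose $r>0$ so small that $e_0:=(U(r)+rU(-1))/(1+r)>0$. Let $h=T/2$, and let $n\in K$ have large modulus. Consider the bet that waits until time $h-1/|n|$ and then holds $n$ until $\Delta$ leaves $(-1,r)$. Its penalty is at most $\mu/|n|$. By Brownian scaling, $\Delta_h$ converges in law to the centered distribution on $\{-1,r\}$ as $|n|\to\infty$. So $e_\mu\to e_0$ for every fixed $\mu$. Now apply (8) with a fixed $y$ such that $R(h,y)<e_0$. □

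**Theorem 2** *Assume (G) and (P), and let $K$ be bounded. Then*
$$\lim_{\mu\to\infty}\frac{\ln(V_\mu-V)}{\ln^2\mu}=-\frac1{2\theta^2T}\Big(\frac{1-\gamma}{3-\gamma}\Big)^2.$$

**Proof.** Put $\gamma'=(1-\eta)\gamma$. In Lemma 5 we have $\bar e_\mu\le C\mu^{-\gamma'/(3-\gamma')}$ for large $\mu$. Taking $w$ a small multiple of $y^{-1/(1-\gamma)}$ shows that $\tilde g(y)\ge cy^{-\gamma/(1-\gamma)}$ for $y\ge1$. Hence for large $\mu$,
$$V_\mu-V\le P\big(Y_T\ge c\mu^{(1-\eta)(1-\gamma)/(3-\gamma')}\big).$$
Lemma 2(a) and $\eta\downarrow0$ give the upper bound.

For the lower bound fix $h\in(0,T)$. Take the bet that waits and then holds $\ell$ during the last $s$ units of time. For small $s$ its worth is at least $cs^{\gamma/2}-Cs^{1/2}-C\mu s^{3/2}$. With $s$ a small multiple of $\mu^{-2/(3-\gamma)}$ we get $e_\mu\ge c\mu^{-\gamma/(3-\gamma)}$. With $y$ a large multiple of $\mu^{(1-\gamma)/(3-\gamma)}$, Lemma 3(b) gives $R(h,y)\le e_\mu/2$. Then (8) and Lemma 2(a) give the lower bound with $T-h$ in place of $T$. Let $h\downarrow0$. □

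## 5 Rates for Smooth Utility Functions

In this section we assume (S), and $K$ may be unbounded. Write $V^\lambda$ for the constrained value at weight $\lambda$. It is convex and nondecreasing in $\lambda$, and $V^\lambda\ge(1+\lambda)g(x)$. Hence the *critical weight*
$$\lambda_c=\max\{\lambda\ge0:V^\lambda=V^0\}$$
is well defined and finite.

We first construct dual processes for the penalized problem. Let $k>0$ and $0<\mu_0\le\mu/2$. Put $b(t)=k+\mu_0(T-t)$ and assume $b(0)>z$. Let $\hat Y$ solve

$$d\hat Y_t=-\nu_t\hat Y_t\,dW_t-\mu\chi_t\,dt,\qquad\hat Y_0=z, \tag{9}$$

where $\chi_t\in[0,1]$, with $\chi_t=1$ if $\hat Y_t>b(t)$ and $\chi_t=0$ if $\hat Y_t<b(t)$. Along each path, (9) is the differential inclusion $(\hat Y/Y)'=-\mu\chi/Y$. Its right side is a bounded, nonincreasing step function of $\hat Y/Y$ with the jump filled in. It has a unique solution (Filippov (1988)), which is adapted because it is a limit of solutions of Lipschitz equations.

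Let $\tau=\inf\{t\le T:Y_t\ge b(t)\}$, with $\inf\emptyset=\infty$, so that $\hat Y=Y$ up to $\tau$. For $0<\epsilon\le1/10$ and $h>0$ put
$$\Omega_0=\{|\ln(Y_t/Y_s)|\le\epsilon\text{ whenever }|t-s|\le h\}.$$
For fixed $\epsilon$ and small $h$, (3) gives $P(\Omega_0^c)\le Ch^{-1}e^{-c/h}$.

**Lemma 6**

*(a) For $1\le D\le\rho$, all moments of $D\bar g(\hat Y_T/D)$ are bounded uniformly in $\mu$, $\mu_0$ and $D$.*

*(b) Every admissible wealth process satisfies $E[\hat Y_TX_T]\le\Lambda(Y)+\mu E\int_0^TX_t^-dt$.*

*(c) On $\Omega_0\cap\{\tau\le T,\ b(\tau)\le\mu h/5\}$ we have $\hat Y_t\le e^\epsilon b(t)$ for all $t$.*

*(d) If $t\ge\tau$ and $\hat Y_t<b(t)$, there is $s\in[\tau,t)$ with $Y_s\ge b(s)$ and $\hat Y_t=b(s)Y_t/Y_s$.*

**Proof.** (a) The ratio $\hat Y/Y$ is nonincreasing, and it moves only when $\hat Y\ge k$. So $\min(1,k/\sup Y)\le\hat Y/Y\le1$. Now use $0\le\bar g(y)\le C(y^{-N}+y^N)$ and (3).

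(b) Itô's formula gives $E[\hat Y_TX_T]=xz+E\int_0^T(\hat Y_t(\theta-\nu_t)u_t-\mu\chi_tX_t)dt$. Use $0<\hat Y\le Y$, $u\le\ell$, and $-\chi X\le X^-$.

(c) Suppose $\hat Y_s=b(s)$ and $\hat Y>b$ on $(s,t]$, where $t-s\le h$. Then
$$\hat Y_t=b(s)\frac{Y_t}{Y_s}-\mu\int_s^t\frac{Y_t}{Y_r}dr\le e^\epsilon b(s)-e^{-\epsilon}\mu(t-s)\le e^\epsilon b(t)-\frac{\mu(t-s)}4.$$
For $t-s=h$ the right side is negative, which is impossible. So this bound covers every excursion above $b$.

(d) Take for $s$ the last time before $t$ at which $\hat Y=b$. □

**Theorem 3** *Assume (G) and (S), and let $\lambda=0$ or $\lambda>\lambda_c$. Put*
$$k=\rho g'(0),\qquad\kappa=\rho|g''(0)|,\qquad a=\min\Big(1,\frac{\ell\kappa}{\theta k}\Big).$$

*(a) We have $p>0$ and*
$$a(2-a)\frac{p\,\theta^4k^4}{\kappa}\le\liminf_{\mu\to\infty}\mu^2(V_\mu-V)\le\limsup_{\mu\to\infty}\mu^2(V_\mu-V)\le\frac{p\,\theta^4k^4}{\kappa}.$$

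*(b) Suppose $\ell\ge\theta g'(0)/|g''(0)|$, so that $V_\mu-V\sim p\,\theta^4k^4/(\kappa\mu^2)$. Let $X^\mu$ be any admissible wealth processes with penalized values $V_\mu-o(\mu^{-2})$. Then $X_T^\mu\to X_T^*$ in probability. Given $\{X_T^*=0\}$, the law of $\mu X_T^\mu$ converges weakly to the Laplace law with density*
$$\frac{\kappa}{2\theta^2k^2}\exp\Big(-\frac{\kappa|w|}{\theta^2k^2}\Big).$$
*In particular $P(X_T^\mu<0)\to p/2$.*

**Proof.** *Step 1: the ruin event.* Let $\lambda>\lambda_c$. If $p\ge1-\beta$, then $D=1+\lambda1_{\{X_T^*=0\}}/p$ in (2) gives $V^\lambda\le E[g(X_T^*)]\le V^0$, which is false. So $p<1-\beta$ and $q^*>0$. Comparing the two formulas in (2) at $X_T^*$ shows that $D^*=\rho$ on $\{g(X_T^*)<q^*\}$. Since $X_T^*\le I(Y_T/\rho)$, there is $k_0<k$ such that

$$D^*=\rho\ \text{ on }\{Y_T\ge k_0\},\qquad\{X_T^*=0\}=\{Y_T\ge k\}. \tag{10}$$

For $\lambda=0$ this is immediate. Lemma 2 now gives $p=P(Y_T>k)>0$.

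*Step 2: upper bound.* Use (9) with $\mu_0=\mu/2$, and put $\bar V_\mu=\Lambda(Y)+E[D^*\bar g(\hat Y_T/D^*)]$. By (2) and Lemma 6(b), every admissible $X$ satisfies

$$J(X_T)-\mu E\int_0^TX_t^-dt\le\bar V_\mu-E[\Gamma],\qquad\Gamma:=D^*\bar g(\hat Y_T/D^*)-D^*g(X_T)+\hat Y_TX_T\ge0. \tag{11}$$

On $\{\tau>T\}$ we have $\hat Y_T=Y_T<k$. There $X_T^*>0$, so $\bar g$ and $\tilde g$ agree at $Y_T/D^*$. Hence

$$V_\mu-V\le\bar V_\mu-V\le E[D^*\bar g(\hat Y_T/D^*);\,\tau\le T]. \tag{12}$$

Fix $\epsilon$ with $e^{-\epsilon}k\ge k_0$. Take $h=\mu^{-1/2}$ and $\Omega_1=\Omega_0\cap\{\sup Y\le\mu h/5\}$. By (3) and Lemma 6(a), the complement of $\Omega_1$ contributes $o(\mu^{-2})$ to (12). On $\Omega_1\cap\{\tau\le T\}$ we have $b(\tau)=Y_\tau\le\mu h/5$, and so $T-\tau\le h$. There Lemma 6(c),(d) give

$$e^{-\epsilon}b(t)\le\hat Y_t\le e^\epsilon b(t),\qquad\tau\le t\le T. \tag{13}$$

On the same event $Y_T\ge\hat Y_T\ge k_0$, so $D^*=\rho$.

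Put $\zeta=\hat Y-b$. It has volatility at most $\theta\hat Y$ in modulus, and drift $-\frac\mu2\mathrm{sgn}\,\zeta$ where $\zeta\ne0$. Let $t_1=T-8\epsilon k/\mu$, $\tau_1=\max(\tau,t_1)$, and $\Sigma=\theta e^\epsilon(1+4\epsilon)k$. On $\Omega_1\cap\{\tau\le T\}$, (13) gives $|\zeta_{\tau_1}|\le2\epsilon k$ and $\theta\hat Y\le\Sigma$ on $[\tau_1,T]$.

Let $\Psi$ be the function of Lemma 7 in Section 6 for this $\Sigma$. Start the process $\Psi(\mu^2(T-t),\mu\zeta_t)$ at $\tau_1$, and stop it when $\theta\hat Y$ first exceeds $\Sigma$. By Itô's formula and Lemma 7(a), it is a nonnegative supermartingale. Therefore
$$\mu^2E[\zeta_T^2;\,\Omega_1,\,\tau\le T]\le E\big[\Psi(\mu^2(T-\tau_1),\mu\zeta_{\tau_1});\,\tau\le T,\,|\zeta_{\tau_1}|\le2\epsilon k\big].$$
If $\tau>t_1$, the second argument of $\Psi$ is $0$. Otherwise the first argument is $8\epsilon k\mu$, and the second is at most a quarter of it in modulus. By Lemma 7(b), the right side is at most $2\Sigma^4P(\tau\le T)+o(1)$.

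The events $\{\tau\le T\}$ decrease to $\{Y_T\ge k\}$ as $\mu\to\infty$. Also $\zeta_T=\hat Y_T-k$, and $\rho\bar g(y/\rho)\sim(y-k)^2/(2\kappa)$ as $y\to k$. Letting $\mu\to\infty$ and then $\epsilon\downarrow0$ in (12), we obtain

$$\limsup_{\mu\to\infty}\mu^2(\bar V_\mu-V)\le p\,\theta^4k^4/\kappa. \tag{14}$$

*Step 3: lower bound.* Now let $\Sigma=\theta k$ and fix $s>0$. Take $\xi,G,\phi$ from Lemma 7(c), driven by the Brownian motion $\mu W_{t/\mu^2}$. Consider the bet of length $h=s/\mu^2$ with control $(a/\kappa)\phi_{\mu^2t}\in[0,\ell]$. It satisfies
$$\mu\Delta_{t/\mu^2}=\frac a\kappa\Big(G_t+\frac\theta\mu\int_0^t\phi_r\,dr\Big).$$
Its penalty is thus at most $\mu^{-2}(a/\kappa)E\int_0^sG_t^-dt$. By Step 1, $U=\rho g$ near $0$, so $U(w)=kw-\kappa w^2/2+o(w^2)$. The variables $\mu\Delta_h$ have uniformly sub-Gaussian tails, and $|U(w)|\le Ce^{C|w|}$. Taking expectations in the expansion and using Lemma 7(c) gives
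$$\liminf_{\mu\to\infty}\mu^2e_\mu(\Delta)\ge\frac a\kappa E\int_0^s(\Sigma\phi_t-G_t^-)dt-\frac{a^2}{2\kappa}E[\xi_s^2]=\frac{a(2-a)}{2\kappa}\Psi(s,0).$$
Apply (8) with $y=k+\epsilon$. Lemma 3(c) gives $R(h,y)\le Ce^{-c\mu^2}$, and $\liminf P(Y_{T-h}\ge y)\ge P(Y_T>y)$. Let $s\to\infty$ and $\epsilon\downarrow0$. Since $\Psi(s,0)\to2\Sigma^4$, this proves (a).

*Step 4: the limit law.* Let $a=1$. By (14) and Step 3, $\bar V_\mu-V_\mu=o(\mu^{-2})$. So for any family $X^\mu$ as in (b), the gap in (11) satisfies $\mu^2\Gamma\to0$ in probability.

On $\{Y_T<k\}$ we have $\hat Y_T=Y_T$ for large $\mu$. There $X_T^*>0$ is the unique maximizer of the concave function $D^*g(w)-Y_Tw$. Hence $X_T^\mu\to X_T^*$ in probability on this event.

On $\{Y_T\ge k\}$ we have $D^*=\rho$, and $\hat Y_T\to k$ in probability by (13). When $\hat Y_T$ is near $k$, the function $\rho g(w)-\hat Y_Tw$ has a unique maximizer $w_\mu$ near $0$, and $\Gamma\ge c\min((X_T^\mu-w_\mu)^2,1)$. So $\mu(X_T^\mu-w_\mu)\to0$ in probability on this event. As $w_\mu$ does not depend on the family, it suffices to find the limit law for one family.

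For fixed $s$ and $\epsilon$, the strategy of Step 3 has terminal wealth $X^*_{T-h}+\Delta_h$ on $A=\{Y_{T-h}\ge k+\epsilon\}$. Since $u^*\ge0$, the process $X^*$ is a submartingale, and Lemma 3(c) gives $E[X^*_{T-h};A]\le Ce^{-c\mu^2}$. The variable $\mu\Delta_h$ is independent of $A$ and converges in law to $\xi_s/\kappa$. Moreover
$$\limsup_{\mu\to\infty}P(A\,\triangle\,\{Y_T\ge k\})\le P(k\le Y_T\le k+\epsilon),$$
which tends to $0$ with $\epsilon$. Let $s\to\infty$ and $\epsilon\to0$ slowly enough with $\mu$. This diagonal family has penalized values $V_\mu-o(\mu^{-2})$, and Lemma 7(b) gives the stated limit law for it. □

For the example of Section 2, Theorem 3 gives $V_\mu-V\sim p\,\theta^4/\mu^2$ with $p=P(W_T\le-\theta T)$. With $\theta=0.125$ and $T=1$, the market data of Zheng's numerical example, $p\approx0.45$. As the penalty grows, the debt becomes small, but its probability tends to about $0.225$.

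Below the critical weight the quantile $q^*$ sits at ruin. The dual process then only has to end in an interval rather than near a point, and the error is much smaller.

**Theorem 4** *Assume (G) and (S). If the ruin probability at $\lambda=0$ exceeds $1-\beta$, then $\lambda_c>0$. For $0<\lambda<\lambda_c$,*
$$\lim_{\mu\to\infty}\frac{\ln(V_\mu-V)}{\ln^2\mu}=-\frac2{\theta^2T}.$$

**Proof.** For the first claim take $Y$ at weight $0$. By Lemma 2(b), the event $A=\{Y_T>(1+\epsilon)g'(0)\}$ has probability greater than $1-\beta$ for some $\epsilon>0$. If $\lambda\delta\le\epsilon$, then $D=1+\lambda1_A/P(A)$ belongs to $\mathcal D$ and satisfies $D\tilde g(Y_T/D)=\tilde g(Y_T)$. So $V^\lambda\le F(Y,D)=V^0$.

*Lower bound.* Use the bet of Lemma 4 in (8), with $h=T/2$ and $y=\mu^{1+2\eta}$ for a small $\eta>0$. Since $(1-\eta)(1+2\eta)^2>1$, Lemma 3(c) gives $R(h,y)=o(e_\mu)$. By Lemma 2(a),
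$$\ln(V_\mu-V)\ge-\big((1+2\eta)^2+1+o(1)\big)\frac{\ln^2\mu}{\theta^2T}.$$
Let $\eta\downarrow0$.

*Upper bound.* From here on let $(Y,D^*,X^*)$ be given by Lemma 1 at weight $\lambda_c$, while $\rho$, $\mathcal D$ and $J$ still refer to $\lambda$. Lemmas 2 and 6 apply to this $Y$. The optimizer at weight $0$ is optimal at $\lambda_c$, so by uniqueness $E[D^*g(X_T^*)]=E[g(X_T^*)]$. Thus $D^*=1$ on $\{X_T^*>0\}$, while $D^*\le Y_T/g'(0)$ on $\{X_T^*=0\}$. It follows that

$$V=\Lambda(Y)+E[\tilde g(Y_T)]. \tag{15}$$

It also follows that $\Pi=(Y_T/g'(0)-1)^+$ satisfies $E[\min(\Pi,\lambda_c\delta)]\ge E[D^*-1]=\lambda_c$.

We have $\min(\Pi,\lambda\delta)\ge(\lambda/\lambda_c)\min(\Pi,\lambda_c\delta)$, with strict inequality on $\{0<\Pi<\lambda_c\delta\}$. This event has positive probability by Lemma 2(a),(c), because $P(Y_T<g'(0))=P(X_T^*>0)>0$. Hence
$$E[\psi(Y_T)]>1+\lambda,\qquad\psi(y):=\min\big(\max(y/g'(0),1),\rho\big).$$
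By continuity there are $k_1,k_2\in(g'(0),\rho g'(0))$ with

$$E[\psi(Y_T\wedge k_1)]<1+\lambda<E[\psi(Y_T\wedge k_2)]. \tag{16}$$

Fix $\eta\in(0,1/3)$. Let $\hat Y^i$ solve (9) with $k=k_i$ and $\mu_0=\mu^{1-2\eta}$. Take $h=\mu^{-\eta}$, and take $\epsilon$ so small that $e^{\pm\epsilon}k_i\in(g'(0),\rho g'(0))$. For large $\mu$ we have $b(0)\le\mu h/5$, so $\hat Y_T^i\le e^\epsilon k_i$ on $\Omega_0$.

Suppose that, on $\Omega_0$, we have $\tau\le T$ and $\hat Y_T^i<e^{-\epsilon}k_i$. The time $s$ of Lemma 6(d) must then satisfy $T-s>h$. Therefore
$$Y_s\ge b(s)\ge\mu^{1-3\eta},\qquad Y_s/Y_T\ge\mu^{1-3\eta}/k_i.$$
So the martingale $M=-\int\nu\,dW$ satisfies $2\max M-M_T\ge2(1-3\eta)\ln\mu-C$. Now $M$ is a Brownian motion $B$ run up to a time at most $\theta^2T$. By Pitman (1975), $2\max_{r\le t}B_r-B_t$ is a three-dimensional Bessel process. The Gaussian tail of its maximum, together with the bound on $P(\Omega_0^c)$, gives an event $A_i$ with
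$$\ln P(A_i)\le-\big(2(1-3\eta)^2+o(1)\big)\frac{\ln^2\mu}{\theta^2T},$$
outside which
$$\hat Y_T^i=Y_T<k_i\qquad\text{or}\qquad e^{-\epsilon}k_i\le\hat Y^i_T\le\min(e^\epsilon k_i,Y_T).$$
Put $D_i=\psi(\hat Y_T^i)$. In both cases $D_i\bar g(\hat Y_T^i/D_i)=\tilde g(Y_T)$, since $\bar g(g'(0))=0$.

As $\epsilon$ can be arbitrarily small, $\hat Y_T^i\to Y_T\wedge k_i$ in probability. By (16), some convex combination of $D_1$ and $D_2$ belongs to $\mathcal D$ for large $\mu$. Hence $J(X_T)\le\max_iE[D_ig(X_T)]$ for every admissible $X$. Lemma 6(a),(b) and (15) now give
$$V_\mu-V\le\max_iE[D_i\bar g(\hat Y_T^i/D_i);\,A_i]\le C_\eta\max_iP(A_i)^{1-\eta}.$$
Let $\eta\downarrow0$. □

## 6 Appendix: The Bounded Velocity Follower

For $\Sigma>0$ let $\xi$ be the unique strong solution of
$$d\xi_t=\Sigma\,dW_t-\tfrac12\mathrm{sgn}(\xi_t)\,dt,\qquad\xi_0=r,$$
and put $\Psi(t,r)=E[\xi_t^2]$. This is the optimal state process in the bounded velocity problem of Beneš, Shepp, and Witsenhausen (1980). Parts (a) and (b) below are classical. Part (c) turns the process into a bet.

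**Lemma 7**

*(a) $\Psi$ is continuous, and it is even and convex in $r$. For $t>0$ it is $C^{1,2}$, with $\Psi_r(t,0)=0$ and $\Psi_t=\frac12\Sigma^2\Psi_{rr}-\frac12|\Psi_r|$.*

*(b) As $t\to\infty$ we have $\Psi(t,0)\uparrow2\Sigma^4$ and $\sup_{|r|\le t/4}\Psi(t,r)\le2\Sigma^4+o(1)$. If $r=0$, the law of $\xi_t$ converges to the law with density $(2\Sigma^2)^{-1}e^{-|w|/\Sigma^2}$.*

*(c) Let $r=0$, $s>0$, and $G_t=E[\xi_s\mid\mathcal F_t]$ for $t\le s$. Then $G=\int\phi\,dW$ with $0\le\phi\le\Sigma$, and*
$$E\int_0^s(\Sigma\phi_t-G_t^-)\,dt=\Psi(s,0).$$

**Proof.** Put $L_t=\Sigma W_t-t/2$ and $M_t=\max_{v\le t}L_v$. By Tanaka's formula, $|\xi|$ is a reflected Brownian motion with volatility $\Sigma$ and drift $-1/2$. Skorokhod's formula and time reversal show that $|\xi_t|$ has the law of $\max(|r|+L_t,M_t)$.

(a) Continuity, symmetry and convexity follow from this representation. The explicit joint density of $(L_t,M_t)$ shows that $\Psi$ is smooth for $t>0$ and $r\ge0$, with
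$$\Psi_r(t,r)=2E[r+L_t;\ r+L_t>M_t].$$
This vanishes at $r=0$, so the even extension is $C^{1,2}$. The PDE is the backward equation of $\xi$.

(b) The maximum $M_t$ increases to an exponential variable with mean $\Sigma^2$, and $\xi_t$ is symmetric when $r=0$. For $|r|\le t/4$ we have $\Psi(t,r)\le E[M_t^2]+E[((\Sigma W_t-t/4)^+)^2]$.

(c) Put $m(t,r)=E[\xi_t]$. By symmetry, paths that reach $0$ contribute nothing to this mean. Time reversal then gives $m=\Psi_r/2$. So $m$ is $C^1$ for $t>0$, and $m_{rr}$ is locally bounded and continuous off $r=0$. Itô's formula therefore applies to $G_t=m(s-t,\xi_t)$ and gives $\phi_t=\Sigma m_r(s-t,\xi_t)$.

Two solutions driven by the same $W$ stay ordered, and their distance does not increase. Hence $0\le m_r\le1$. As $m$ is odd, $G_t\,\mathrm{sgn}(\xi_t)=|G_t|$. The product rule yields
$$E[\xi_s^2]=E[G_s\xi_s]=E\int_0^s\big(\Sigma\phi_t-\tfrac12|G_t|\big)dt.$$
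Finally $E[G_t]=0$, so $\frac12E|G_t|=E[G_t^-]$. □
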